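# A Short Proof of the Jones–Byrne Characterization of Projective Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reconstruction of a positive function from its integral and finitely many other linear measurements is considered. Jones and Byrne showed that a smooth integral distortion, with positive second derivative in its first argument, obeys directed orthogonality for all priors and data on one compact domain with one constraint set exactly when it has the Bregman form. A shorter proof is given, under weaker differentiability assumptions. Necessity follows from a comparison with constant functions and a first-order estimate for a corrected step function. The same estimate characterizes the triangle equality on a compact domain. The theorem is also proved for any open range interval and for weighted distortions, with the weight bounded away from zero in the necessity part.

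## I. Introduction

Suppose that an unknown function $R(x)$ on a domain $\Omega\subset\mathbb R^n$ is observed through finitely many integrals, and that a prior estimate $P(x)$ is available. A standard reconstruction is the function $Q=\tilde Q$ that reproduces the observations and makes a distortion $D(Q,P)=\int f(Q,P)\,dx$ smallest. Directed orthogonality is the requirement that $\tilde Q$ also be the best approximation to $R$ in the family from which such reconstructions are drawn. Jones and Byrne [1, Theorem 1] proved, under the conditions recalled in Section II, that this requirement singles out the distances of Bregman [2].

Bregman distances have several other characterizations. Csiszár [3] obtains them from postulates on rules for selecting a vector under linear constraints. Savage [4] and Banerjee, Guo, and Wang [5] obtain them, under regularity assumptions, as the losses whose expectation is always minimized at the mean. Chodrow [6] uses an equality between two measures of information, and Heskes [7] treats the related question for bias–variance decompositions. Among smooth $f$-divergences, the projection property selects cross entropy [8], [9].

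The arguments based on means are free to test a loss on arbitrary finite distributions. In [1] the domain and constraint functions are fixed, the latter are merely measurable and bounded, and each test function must satisfy all the constraints exactly. The proof in [1] is the only one known to us in this setting. It constructs a parametrized family of reconstructions from a differential equation, places a Gaussian bump at a point of Lebesgue density, adds a second perturbation, and takes a second variation to show that a third derivative of $f$ vanishes.

Two observations shorten this argument. First, when the prior is constant, the constant functions already supply enough competitors. Second, changing a constant on a set of measure $\varepsilon$ disturbs the data by only $O(\varepsilon)$, and once the data are restored, the terms of order $\varepsilon$ determine $f_z$ directly.

Several ingredients are borrowed. From [1] we keep the constant prior, identity (6) below, the use of constraint functions to restore the data, and the sufficiency calculation. Differentiating with respect to a constant predictor is familiar from the characterization of the mean [5]. A large change on a small set is the classical needle variation, used for the Weierstrass condition and in optimal control [10].

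Sections II–IV concern positive functions and unit weight. Section V treats other ranges and weights. No result of the cited papers is used in the proofs.

## II. Admissible Functions, Distortion Measures, and Directed Orthogonality

We use the framework of [1]. The domain $\Omega$ is measurable and has positive measure. The constraint functions $g_0=1,g_1,\dots,g_K$ are measurable, locally bounded, and linearly independent, and $G$ denotes their span. Functions that agree almost everywhere are identified, and unmarked integrals are over $\Omega$.

A positive function is *admissible* if it is integrable and, locally, bounded above and away from zero. The *data* of $R$ are the integrals

$$r_k=\int R\,g_k\,dx,\qquad k=0,\dots,K, \tag{1}$$

which are assumed to converge absolutely. A positive number will also stand for the corresponding constant function.

The distortion is

$$D(Q,P)=\int f(Q(x),P(x))\,dx, \tag{2}$$

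where $f(y,z)$ satisfies the following for all $y,z>0$.

*Condition 1:* $f_y(z,z)=0$.

*Condition 2:* $f(z,z)=0$.

*Condition 3:* $f_{yy}(y,z)>0$.

We suppose that $f_y$, $f_z$, and $f_{yy}$ are continuous, and that $f_z(\cdot,z)$ is differentiable at the point $z$. In place of this last assumption, [1] makes the stronger one that $(f_z)_{yy}$ exists and is continuous everywhere.

Conditions 1–3 give $f(y,z)>0$ for $y\ne z$. Hence $D(Q,P)\in[0,\infty]$, and $D(Q,P)=0$ exactly when $Q=P$.

For an admissible prior $P$ and given data, an *admissible solution* $\tilde Q$ attains a finite minimum of $D(Q,P)$ among admissible $Q$ with those data. Let $\boldsymbol T$ be the set of admissible $T$ satisfying the Euler–Lagrange equation

$$f_y(T,P)\in G. \tag{3}$$

Then $P\in\boldsymbol T$ by Condition 1. Every admissible solution also lies in $\boldsymbol T$. This standard fact, which [1] quotes from [8], is verified in Appendix II.

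*Definition:* *Directed orthogonality* holds at an admissible solution $\tilde Q$ if $D(R,\tilde Q)\le D(R,T)$ for every $T\in\boldsymbol T$ and every admissible $R$ with the given data. The distortion is *projective* if there are a compact domain and a constraint set for which directed orthogonality holds at every admissible solution, whatever the prior and the data.

## III. Characterization of Projective Distortions

Necessity rests on the following lemma, proved in Appendix I. An analogous linearity statement for finite weighted sums, with only the mean constrained, appears in [6].

*Linearity Lemma:* Let $\Omega$ be compact and let $z>0$. Let $\varphi$ be continuous on $(0,\infty)$ and differentiable at $z$. If $\int\varphi(R)\,dx=0$ for every admissible $R$ having the same data as the constant $z$, then

$$\varphi(y)=\varphi'(z)(y-z)\qquad\text{for all }y>0.$$

*Theorem 1 (Jones and Byrne):* Under the assumptions of Section II, $D$ is projective if and only if

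$$f(y,z)=J(y)-J(z)+(z-y)j(z), \tag{4}$$

where $j=J'$ has a continuous positive derivative. In that case directed orthogonality holds on every domain, compact or not, and for every constraint set. More precisely,

$$D(R,T)=D(R,\tilde Q)+D(\tilde Q,T) \tag{5}$$

whenever $\tilde Q$ is an admissible solution, $R$ is admissible with the same data, and $T\in\boldsymbol T$.

*Proof:* Let $D$ be projective, and use the compact domain and constraint set provided by the definition. Fix $z>0$. Take the prior to be $z$ and the data to be those of $z$. Since $D(z,z)=0$, the solution is $\tilde Q=z$.

Every constant $c>0$ lies in $\boldsymbol T$, because $f_y(c,z)$ is a multiple of $g_0$. Thus, if $R$ is admissible with the data of $z$, the function $c\mapsto\int f(R,c)\,dx$ has a minimum at $c=z$. We may differentiate under the integral, since $f_z$ is continuous and $R$ takes values in a compact subset of $(0,\infty)$. This gives

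$$\int f_z(R(x),z)\,dx=0. \tag{6}$$

The lemma, applied to $\varphi=f_z(\cdot,z)$, provides a number $h(z)$ such that

$$f_z(y,z)=(z-y)h(z)\qquad\text{for all }y>0. \tag{7}$$

The function $h$ is continuous at each $z_0$, as we see by fixing $y\ne z_0$ in (7). Choose $J$ with $J''=h$, and put $j=J'$. The two sides of (4) both vanish at $z=y$, and by (7) they have the same derivative in $z$. They are therefore equal. Finally, (4) gives $j'(y)=f_{yy}(y,z)>0$.

Conversely, assume (4). Expansion gives the pointwise identity

$$f(R,T)=f(R,\tilde Q)+f(\tilde Q,T)+(R-\tilde Q)\bigl(j(\tilde Q)-j(T)\bigr). \tag{8}$$

Here $f_y(y,z)=j(y)-j(z)$, and both $\tilde Q$ and $T$ satisfy (3), so $j(\tilde Q)-j(T)\in G$. Because $R$ and $\tilde Q$ have the same data, the last term of (8) is integrable with integral zero. The other terms are nonnegative, so integration gives (5), with the value $+\infty$ allowed. It follows that $\tilde Q$ minimizes $D(R,T)$ over $\boldsymbol T$, uniquely if the minimum is finite. Q.E.D.

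*Remark:* The observation that constants lie in $\boldsymbol T$ replaces part a) of [1, Appendix I]. The lemma replaces parts c) and d), and it needs no density theorem, second perturbation, or third derivative. Since it yields (7) itself, rather than $f_{zyy}=0$, one integration finishes the proof.

## IV. Consequences for the Triangle Equality

The lemma also yields the characterization by the triangle equality in [1, Proposition 1 and Appendix II], this time with no integration in $z$.

*Proposition 1:* Under the assumptions of Section II, fix a compact domain and a constraint set. Then $D$ is projective if and only if

$$D(R,P)=D(R,\tilde Q)+D(\tilde Q,P) \tag{9}$$

for every admissible prior $P$, every admissible solution $\tilde Q$, and every admissible $R$ with the same data as $\tilde Q$.

*Proof:* If $D$ is projective, put $T=P$ in (5).

For the converse, let $J(y)=f(y,1)$ and $j=J'$, so that $j'$ is continuous and positive. Take $P=1$ and the data of a constant $z$. Integrating the tangent inequality $J(Q)\ge J(z)+j(z)(Q-z)$ shows that $\tilde Q=z$. Equation (9) then says that

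$$\varphi(y)=J(y)-J(z)-f(y,z)$$

satisfies the hypothesis of the lemma. By Condition 1, $\varphi'(z)=j(z)$. Hence $\varphi(y)=j(z)(y-z)$, which is (4). Q.E.D.

## V. Extension to Other Ranges and to Weighted Distortions

As in [1, Section V], let $\Theta$ be any open interval, and impose the assumptions on $f$ over $\Theta\times\Theta$. Admissible functions are now integrable and locally take values in compact subsets of $\Theta$. For a positive measurable weight $w$, put $D(Q,P)=\int f(Q,P)\,w\,dx$ and replace (3) by

$$w\,f_y(T,P)\in G. \tag{10}$$

The lemma and its proof are unchanged when $\Theta$ replaces $(0,\infty)$.

*Theorem 2:* In this setting, form (4) implies (5), and hence directed orthogonality, for every domain, constraint set, and weight. Conversely, fix a constraint set on a compact domain on which $w$ is bounded away from zero. If directed orthogonality holds there at every admissible solution, for all priors and data, then $f$ has the form (4) with $j'$ continuous and positive.

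*Proof:* For the first statement, multiply (8) by $w$ and integrate, using (10).

For the second, take the prior and data of a constant $z\in\Theta$, so that $\tilde Q=z$. Let $H$ be the inverse of the increasing function $f_y(\cdot,z)$. It is continuously differentiable near zero, with $H(0)=z$ and $H'(0)>0$. Since $1/w$ is bounded, $T_t=H(t/w)$ belongs to $\boldsymbol T$ for small $|t|$. These functions, a one-parameter case of the family used in [1], take the place of the constants.

If $R$ is admissible with the data of $z$, then

$$\frac{\partial}{\partial t}\bigl[w\,f(R,T_t)\bigr]=f_z(R,T_t)\,H'(t/w)$$

is uniformly bounded for small $|t|$. Provided $D(R,z)<\infty$, differentiation of $D(R,T_t)$ at its minimum $t=0$ therefore gives (6). In particular, the choice $R=z$ gives $f_z(z,z)=0$.

Choose a compact set $\Omega'\subset\Omega$ of positive measure on which $w$ is bounded. Any admissible function on $\Omega'$ with the data of $z$ there can be extended by the value $z$ to $\Omega$. The extension $R$ has the data of $z$ and satisfies $D(R,z)<\infty$, so (6) holds with $\Omega'$ in place of $\Omega$. The lemma, whose proof does not use linear independence of the $g_k$, applies on $\Omega'$ and gives (7). Form (4) follows as in Theorem 1. Q.E.D.

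*Remark:* The extension sketched in [1] mentions only positivity of $w$. Our lower bound is automatic for a continuous positive weight, but it cannot simply be omitted for measurable weights. Take $\Omega=[0,1]$, $K=0$, and $w(x)=x$ almost everywhere. Since $f_y(T,P)$ is bounded, $x f_y(T,P)$ can be constant only if it is zero. Thus $\boldsymbol T=\{P\}$, and directed orthogonality holds trivially for every $f$.

## VI. Summary

For the distortions of Section II, directed orthogonality on a compact domain, tested only with constant priors and constant competitors, gives identity (6). A corrected step function turns (6) into $f_z(y,z)=(z-y)h(z)$, and one integration gives the Bregman form. The same lemma handles the triangle equality on compact domains, other range intervals, and weights bounded away from zero.

## Appendix I
## Proof of the Linearity Lemma

The choice $R=z$ shows that $\varphi(z)=0$. Put $\psi(s)=\varphi(s)-\varphi'(z)(s-z)$. Then $\psi$ is continuous and $\psi(s)=o(|s-z|)$ as $s\to z$. Since $g_0=1$, we still have $\int\psi(R)\,dx=0$ for every admissible $R$ with the data of $z$. Fix $y$. We must show that $\psi(y)=0$.

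Let $\{e_i\}$ be an orthonormal basis of $G$ in $L^2(\Omega)$. These finitely many functions are bounded, because $\Omega$ is compact. By intersecting $\Omega$ with small cubes, we obtain sets $E\subset\Omega$ of arbitrarily small measure $\varepsilon>0$. With $1_E$ denoting the indicator of $E$, define

$$R=z+(y-z)\Bigl(1_E-\sum_i e_i\int_E e_i\,dx\Bigr).$$

The expression in large parentheses is orthogonal to $G$, so $R$ has the data of $z$. The sum is uniformly $O(\varepsilon)$, so for a constant $C$ independent of $E$,

$$|R-y|\le C\varepsilon\ \text{ on }E,\qquad |R-z|\le C\varepsilon\ \text{ on }\Omega\setminus E.$$

Hence $R$ is admissible for small $\varepsilon$, and

$$0=\int_E\psi(R)\,dx+\int_{\Omega\setminus E}\psi(R)\,dx=\varepsilon\bigl(\psi(y)+o(1)\bigr)+o(\varepsilon).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\psi(y)=0$. Q.E.D.

## Appendix II
## Verification of the Euler–Lagrange Equation

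We allow a positive measurable weight $w$; Section II is the case $w=1$. Let $U$ be the vector space of bounded measurable functions that vanish outside some compact subset of $\Omega$ on which $w$ is bounded. Countably many such subsets cover $\Omega$ up to a null set.

Let $\tilde Q$ be an admissible solution, and let $u\in U$ satisfy $\int ug_k\,dx=0$ for all $k$. For small $|s|$, the function $\tilde Q+su$ is admissible and has the same data as $\tilde Q$. Differentiating $D(\tilde Q+su,P)$ at $s=0$, by bounded convergence on the compact set that carries $u$, gives

$$\int u\,w\,f_y(\tilde Q,P)\,dx=0.$$

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. There are therefore constants $t_k$ such that

$$\int u\Bigl[w\,f_y(\tilde Q,P)-\sum_{k=0}^K t_kg_k\Bigr]dx=0\qquad\text{for all }u\in U.$$

The bracket must vanish almost everywhere, so $\tilde Q\in\boldsymbol T$. Q.E.D.

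## References

[1] L. K. Jones and C. L. Byrne, "General entropy criteria for inverse problems, with applications to data compression, pattern classification, and cluster analysis," *IEEE Trans. Inform. Theory*, vol. 36, no. 1, pp. 23–30, Jan. 1990.

[2] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Comput. Math. Math. Phys.*, vol. 7, no. 3, pp. 200–217, 1967.

[3] I. Csiszár, "Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems," *Ann. Statist.*, vol. 19, no. 4, pp. 2032–2066, Dec. 1991.

[4] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, pp. 783–801, 1971.

[5] A. Banerjee, X. Guo, and H. Wang, "On the optimality of conditional expectation as a Bregman predictor," *IEEE Trans. Inform. Theory*, vol. 51, no. 7, pp. 2664–2669, July 2005.

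[6] P. S. Chodrow, "Equivalence of informations characterizes Bregman divergences," arXiv:2501.02104, 2025.

[7] T. Heskes, "Bias-variance decompositions: The exclusive privilege of Bregman divergences," *J. Mach. Learn. Res.*, vol. 26, no. 279, pp. 1–30, 2025.

[8] L. K. Jones, "Approximation theoretic derivation of logarithmic entropy principles for inverse problems and unique extension of the maximum entropy method to incorporate prior knowledge," *SIAM J. Appl. Math.*, vol. 49, pp. 650–661, Apr. 1989.

[9] J. Bec, T. Le Corre, and A. Garivier, "On minimum divergence for distribution reconstruction," arXiv:2610.21872, 2026.

[10] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*. New York: Interscience, 1962.
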